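# SHARP MINIMAX DETECTION OF A SIGNAL IN HETEROSCEDASTIC GAUSSIAN WHITE NOISE WITH A MEASURABLE WEIGHT

Claude

*Autonomous unpublished manuscript*

A signal from a compact ellipsoid with an $L_2$-ball removed is to be detected in Gaussian white noise with a known weight $q$. For measurable $q$ bounded away from zero and infinity, we find asymptotically minimax tests and their error, with a nonasymptotic remainder, for every orthonormal system of axes. Of the six assumptions of Ermakov's theorem, only these bounds and compactness remain. For periodic Sobolev balls we remove the bounds on $q$ as well. The classical rate holds if and only if $0<\int_\Omega q^4<\infty$, where $\Omega$ is the set carrying the Sobolev functions $S$ with $S/q\in L_2$. This integral then gives the sharp constant. Bibliography: 13 titles.

## 1. Introduction and main results

We study the model

$$dY(x)=S(x)\,dx+\epsilon q(x)\,dw(x),\qquad x\in(0,1),\quad \epsilon>0, \tag{1}$$

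where $w$ is a Wiener process and $q:(0,1)\to[0,\infty)$ is known and measurable. The observations are $Y(f)=(S,f)+\epsilon\int fq\,dw$ for $f\in\mathcal F=\{f\in L_2:qf\in L_2\}$. For $q\in L_2$, this is the same as observing the path of $Y$.

Let $\phi_j$ be an orthonormal system, and let $0<a_1\le a_2\le\dots\to\infty$. Put $\mathcal E(S)=\sum a_j(S,\phi_j)^2$ on the closed span of the $\phi_j$, and $\mathcal E(S)=\infty$ elsewhere. We test $H_0:S=0$ against

$$S\in V=\{S:\ \|S\|\ge\rho,\ \mathcal E(S)\le P\},\qquad 0<\rho^2<P/a_1 .$$

Fix $\alpha\in(0,1)$, and define $x_\alpha$ by $\Phi(x_\alpha)=1-\alpha$, where $\Phi$ is the standard normal distribution function. Let $\beta(M)$ be the supremum over $V$ of the type II error probability of a test $M$. Let $\beta_\epsilon$ be the infimum of $\beta(M)$ over randomized tests of level $\alpha$. Tests $M_\epsilon$ of level $\alpha$ are *asymptotically minimax* if $\beta(M_\epsilon)-\beta_\epsilon\to0$.

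For $q=1$, the sharp asymptotics of $\beta_\epsilon$ is due to Ermakov [2]; see also [5]. In [3, Theorem 1] he extended it to (1). He showed that a test based on $\sum(1-a_j/t)_+Y(\phi_j)^2$, with a suitable $t$, is asymptotically minimax under six assumptions:

- (A1)–(A3): the $a_j$ grow regularly and lie between two powers of $j$;
- (A4): the $\phi_j$ are uniformly bounded;
- (A5): $0<q_-\le q\le q_+<\infty$;
- (A6): $\sup_j\sum_l|j-l|^{2\tau}(q^i\phi_j,\phi_l)^2<\infty$ for $i=1,2$ and some $\tau>1/2$.

Condition (A6) makes the noise covariance nearly diagonal in the axes of the ellipsoid. For the trigonometric system it excludes even one jump of $q$. The sharp theorem of Ingster, Sapatinas, and Suslina [4, Theorem 4.1] allows general variances and semiaxes, but requires an exactly diagonal covariance. The results of [9] for diagonal noise and of [1, 11] for dependent noise concern rates. Our aim is to obtain sharp results with no relation between the noise and the axes.

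We identify Hilbert–Schmidt operators with their kernels and write $f\otimes f$ for the kernel $f(x)f(y)$. For a nonnegative trace class operator $\Gamma=\sum S_i\otimes S_i$, put $\mathcal E(\Gamma)=\sum\mathcal E(S_i)$. This does not depend on the decomposition. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define

$$\mathcal G=\{\Gamma\ge0:\ \operatorname{tr}\Gamma\ge\rho^2,\ \mathcal E(\Gamma)\le P\},\qquad N(\Gamma)^2=\iint\frac{\Gamma^2(x,y)}{q^2(x)q^2(y)}\,dx\,dy,$$

$$N=\inf_{\Gamma\in\mathcal G}N(\Gamma),\qquad u=\frac{N}{\sqrt2\,\epsilon^2}. \tag{2}$$

If $N<\infty$, there is a unique minimizer $\Gamma_*$ (Lemma 1). Let $\Sigma(\Gamma)$ have the kernel $\Gamma(x,y)/(q(x)q(y))$, and put

$$\Sigma_*=\Sigma(\Gamma_*),\qquad \omega=\|\Sigma_*\|_{op}/\|\Sigma_*\|_{HS}.$$

For a finite sum $K=\sum f_i\otimes f_i$ with $f_i\in\mathcal F$, let $M_K$ be the test that rejects when $\sum Y(f_i)^2$ exceeds its $(1-\alpha)$-quantile under $H_0$.

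**Theorem 1.** *For every $u_0>0$ there is a constant $C$, depending only on $\alpha$ and $u_0$, such that*

$$|\beta_\epsilon-\Phi(x_\alpha-u)|\le C\omega\qquad\text{whenever } u\le u_0 . \tag{3}$$

*The upper bound is achieved by a test $M_K$. For all $u$ we have $\beta_\epsilon\le C(\alpha)/u$; in particular, $\beta_\epsilon=0$ if $N=\infty$. Hence $\beta_\epsilon=\Phi(x_\alpha-u)+o(1)$ along any family of problems with $N<\infty$ and $\omega\to0$.*

Under (A5), the condition $\omega\to0$ is automatic as $\rho\to0$, and (2) reduces to a maximization in one variable. Write $\mathcal E(g,f)$ for the bilinear form of $\mathcal E$, and consider the eigenvalue problem

$$t(g,f)-\mathcal E(g,f)=h\,(g/q,f/q)\quad\text{for all } f\text{ with }\mathcal E(f)<\infty . \tag{4}$$

Let $h_1\ge h_2\ge\dots$ be its eigenvalues, and choose eigenfunctions $g_i$ so that the $g_i/q$ are orthonormal. Put $F(t)=\sum(h_i)_+^2$ and $Z(t)=\#\{j:a_j\le t\}$.

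**Theorem 2.** *Let* (A5) *hold. Then*

$$N=\max_{t\ge P/\rho^2}\frac{t\rho^2-P}{\sqrt{F(t)}},\qquad \omega\le 2\Big(\frac{q_+}{q_-}\Big)^2Z\Big(\frac{P}{2\rho^2}\Big)^{-1/2}. \tag{5}$$

*At a maximizing $t$, put $K=\sum(h_i)_+(g_i/q^2)\otimes(g_i/q^2)$. Then* (3) *also holds with $\beta(M_K)$ in place of $\beta_\epsilon$. In particular, if $\{a_j\},P,q_-,q_+$ are fixed and $\rho=\rho_\epsilon\to0$, then these tests are asymptotically minimax and $\beta(M_K)=\Phi(x_\alpha-u)+o(1)$.*

**Remark 1.** Theorem 2 needs none of (A2)–(A4) and (A6), and it replaces (A1) by $a_j\to\infty$. The weight may depend on $\epsilon$. A new test is necessary: Section 4 gives an example satisfying (A1)–(A5) in which the test of [3] is not asymptotically minimax.

**Remark 2.** The proofs of Theorems 1 and 2 work in any separable $L_2$ space over a $\sigma$-finite measure. By the spectral theorem, they therefore cover Gaussian noise with any covariance operator $Q^2$, with $Q$ in place of $q$. If $Q$ is diagonal in the basis $\phi_j$, then (2) and the condition $\omega\to0$ reduce to those of [4].

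**Remark 3.** Passing from $S$ to $\Gamma$ is the usual semidefinite lifting; see [6] for its use in testing. Gaussian priors and second moments of likelihood ratios are used as in [2, 3, 5]. The device of taking random signs in the eigenbasis of a quadratic form comes from [12]. Our additional step is Lemma 2, where optimality of $\Gamma$ lets a small scalar correction satisfy both constraints without changing $\rho$ or $P$.

## 2. The problem of detection on a Sobolev ball for an arbitrary weight

We now drop (A5). Regard $(0,1)$ as a circle, put $e_m(x)=e^{2\pi imx}$, and let

$$\mathcal E(S)=\sum_{m\in\mathbb Z}a(m)|\hat S(m)|^2,\qquad a(m)=1+|2\pi m|^{2r},\quad r>0 .$$

In this section $q,r,P$ are fixed and $\rho=\rho_\epsilon\to0$. Put

$$\mathcal D=\Big\{S:\ \mathcal E(S)<\infty,\ \int S^2/q^2<\infty\Big\}. \tag{6}$$

Let $\Omega$ be the smallest measurable set, up to null sets, outside which every function in $\mathcal D$ vanishes almost everywhere. Define

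$$J=\int_\Omega q^4\,dx,\qquad U_\epsilon^2=\frac{\pi(2r+1)}{(4r+1)^{1+1/(2r)}}\cdot\frac{\rho^{4+1/r}}{P^{1/(2r)}\epsilon^4}.$$

**Theorem 3.** *Let $q:(0,1)\to[0,\infty)$ be any measurable function.*

(i) *If $0<J<\infty$, then*

$$\beta_\epsilon=\Phi\big(x_\alpha-U_\epsilon J^{-1/2}\big)+o(1). \tag{7}$$

*If, in addition, $J=\int_0^1q^4$, then the test based on $\sum(1-a(m)/t)_+|Y(e_m)|^2$ with $t=(4r+1)P/\rho^2$ is asymptotically minimax.*

(ii) *If $J=0$, then $\beta_\epsilon=0$.*

(iii) *If $J=\infty$ and $U_\epsilon=O(1)$, then $\beta_\epsilon\to1-\alpha$.*

*Thus the separation rate is $\epsilon^{4r/(4r+1)}$ if and only if $0<J<\infty$.*

**Remark 4.** Let $\Omega_0$ be the open set of points near which $q^{-2}$ is integrable. This set is familiar from weighted Sobolev spaces [8]. Smooth bump functions show that $\Omega\supset\Omega_0$. For $r>1/2$ the functions in $\mathcal D$ are continuous, so $\Omega=\Omega_0$. In particular, the dependence on $\int_0^1q^4$, found in [3] under (A5) and (A6), holds for every $r>0$ as soon as $q\in L_4$ and $q^{-2}$ is locally integrable outside a closed null set.

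**Remark 5.** One cannot replace $\Omega$ by $\{q>0\}$. Take a dense sequence $x_i$ and put $q^{-2}=1+\eta\sum2^{-i}|x-x_i|^{-1}$, $\eta>0$. The series converges almost everywhere, since the sum of the square roots of its terms is integrable. So $0<q\le1$ almost everywhere, and $q\to1$ in $L_4$ as $\eta\to0$. Yet $J=0$ for every $\eta>0$ if $r>1/2$.

Theorem 1 also gives results beyond $L_4$.

**Theorem 4.** *Let $q(x)=x^{-\gamma}$. If $\gamma=1/4$, then* (7) *holds with $r^{-1}\log(1/\rho)$ in place of $J$. If $\gamma>1/4$, then $\beta_\epsilon\to0$ when $\rho\epsilon^{-r/(r+\gamma)}\to\infty$, and $\beta_\epsilon\to1-\alpha$ when $\rho\epsilon^{-r/(r+\gamma)}\to0$.*

For $\gamma>1/4$ we obtain only the rate.

## 3. Proof of Theorem 1

We use the notation (6) for a general ellipsoid. Let $\mathcal K$ be the convex set of finite sums $K=\sum f_i\otimes f_i$, $f_i\in\mathcal F$, with $\|qKq\|_{HS}\le1$.

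**Lemma 1.** (a) *The infimum in* (2) *is attained, and $N=\sup_{K\in\mathcal K}\min_{\Gamma\in\mathcal G}\operatorname{tr}K\Gamma$.*

(b) *If $\Gamma\in\mathcal G$ and $N(\Gamma)<\infty$, then the eigenfunctions of $\Gamma$ with nonzero eigenvalues lie in $\mathcal D$, and*

$$\|\Sigma(\Gamma)-\Sigma_*\|_{HS}^2\le2\big(N(\Gamma)^2-N^2\big).$$

(c) *Restricting* (2) *to operators of finite rank does not change $N$.*

*Proof.* We first show that

$$N(\Gamma)=\sup_{K\in\mathcal K}\operatorname{tr}K\Gamma . \tag{8}$$

The inequality $\ge$ is the Cauchy–Schwarz inequality. If $(\Gamma f,f)>0$ for some $f$ supported in $\{q=0\}$, then multiples of $f\otimes f$ make the supremum infinite. Otherwise the kernel of $\Gamma$ vanishes outside $\{q>0\}^2$. Let $\Sigma_k$ be the restriction of the kernel $\Sigma(\Gamma)$ to $\{1/k\le q\le k\}^2$. Then $\Sigma_k\ge0$ and $\|\Sigma_k\|_{HS}\uparrow N(\Gamma)$. For a nonzero spectral truncation $G$ of $\Sigma_k$ of finite rank, the operator $K=q^{-1}Gq^{-1}/\|G\|_{HS}$ lies in $\mathcal K$, and $\operatorname{tr}K\Gamma=\|G\|_{HS}$. This proves (8). In particular, $N(\cdot)$ is monotone in the operator order and lower semicontinuous in the trace norm.

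The convex set $\mathcal G$ is compact in the trace norm. Indeed, it is closed by Fatou's lemma, and $\sum_{j\ge k}(\Gamma\phi_j,\phi_j)\le P/a_k$ on it. The minimax theorem [13] permits interchanging minimum and supremum for a continuous bilinear function on two convex sets, one of which is compact. This gives (a).

Write the spectral decomposition as $\Gamma=\sum S_i\otimes S_i$. By monotonicity, $\int S_i^2/q^2=N(S_i\otimes S_i)\le N(\Gamma)$, so $S_i\in\mathcal D$. The inequality in (b) follows from the parallelogram law and $N((\Gamma+\Gamma_*)/2)\ge N$. It also gives uniqueness of $\Gamma_*$.

For (c), let $N<\infty$ and $\Gamma_*=\sum S_i\otimes S_i$. The numbers $c_i=P\|S_i\|^2-\rho^2\mathcal E(S_i)$ are absolutely summable, and $\sum c_i\ge0$. Multiply the terms of $\Gamma_*$ with $c_i<0$ by $1-\delta$, and truncate the series sufficiently far. We get $\Gamma'\le\Gamma_*$ of finite rank with $P\operatorname{tr}\Gamma'\ge\rho^2\mathcal E(\Gamma')$ and with trace arbitrarily close to $\operatorname{tr}\Gamma_*$. Then $\rho^2\Gamma'/\operatorname{tr}\Gamma'$ lies in $\mathcal G$, and its value is at most $\rho^2N/\operatorname{tr}\Gamma'$. □

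Constants in the rest of this section depend only on $\alpha$ and $u_0$. In proving (3) we may assume that $\omega$ is smaller than such a constant.

**The lower bound.** Let $\Gamma$ minimize $N(\cdot)$ among the elements of $\mathcal G$ with range in a given finite-dimensional subspace of $\mathcal D$. By Lemma 1, this subspace can be chosen so that the values of $u$ and $\omega$ computed from $\Gamma$ are arbitrarily close to the true ones. It therefore suffices to prove the lower bound with these values, and with $u_0+1$ in place of $u_0$.

Let $\mathcal L$ be the range of $\Gamma$. Describe $S\in\mathcal L$ by the coordinates $\theta\in\mathbb R^d$ of $S/(\epsilon q)$ in an orthonormal basis of $\mathcal L/q$. By the Cameron–Martin formula, the likelihood ratio is

$$\Lambda(\theta)=\exp(\theta'X-|\theta|^2/2),$$

where $X$ is standard normal under $H_0$. Hence $\mathbf E_0\Lambda(\theta)\Lambda(\tilde\theta)=\exp(\theta'\tilde\theta)$.

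Write $\|S\|^2=\theta'B\theta$ and $\mathcal E(S)=\theta'A\theta$. In these coordinates $\Gamma$ becomes a positive definite matrix $\Sigma$ with

$$\operatorname{tr}\Sigma^2=2u^2,\quad\|\Sigma\|_{op}=\sqrt2\,u\omega,\quad \operatorname{tr}B\Sigma=\rho^2,\quad P':=\operatorname{tr}A\Sigma\in(0,P].$$

The third equality holds because otherwise $\Gamma$ could be scaled down.

**Lemma 2.** *There is an orthonormal basis with the following property. If $\zeta$ has independent symmetric $\pm1$ coordinates in it and $\theta=\Sigma^{1/2}\zeta$, then*

$$\theta'B\theta/\rho^2=\theta'A\theta/P'=1+\Delta,\qquad \mathbf E\Delta^2\le2\omega^2 .$$

*Proof.* The matrices

$$A_1=\Sigma^{1/2}A\Sigma^{1/2}/P',\qquad B_1=\Sigma^{1/2}B\Sigma^{1/2}/\rho^2,\qquad W=\Sigma^2/\operatorname{tr}\Sigma^2$$

have trace one. Let $D$ be symmetric with $\operatorname{tr}A_1D=\operatorname{tr}B_1D=0$. Then $\Sigma^{1/2}(I+sD)\Sigma^{1/2}$ is feasible for small $|s|$. Differentiating its squared Hilbert–Schmidt norm at $s=0$ gives $\operatorname{tr}WD=0$. Thus $W$ is a linear combination of $A_1$ and $B_1$. Comparing traces, we get $W=B_1+c(A_1-B_1)$ for some real $c$.

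Take an eigenbasis of $A_1-B_1$. Then $\zeta'(A_1-B_1)\zeta=\operatorname{tr}(A_1-B_1)=0$, so $\zeta'A_1\zeta=\zeta'B_1\zeta=\zeta'W\zeta$. The last variable has mean one and variance at most $2\operatorname{tr}W^2\le2\omega^2$. □

Put $\tau=(1+\Delta)^{-1/2}$ if $|\Delta|\le1/2$, and $\tau=1$ otherwise. Then $\tau\le\sqrt2$ and $|\tau-1|\le|\Delta|$. The signal with coordinates $\tau\Sigma^{1/2}\zeta$ lies in $V$ whenever $|\Delta|\le1/2$, hence with probability at least $1-8\omega^2$. Let $\xi$ be standard normal in $\mathbb R^d$, and consider the mixtures

$$\Lambda_1=\mathbf E_\zeta\Lambda(\tau\Sigma^{1/2}\zeta),\qquad \Lambda_2=\mathbf E_\zeta\Lambda(\Sigma^{1/2}\zeta),\qquad \Lambda_3=\mathbf E_\xi\Lambda(\Sigma^{1/2}\xi).$$

**Lemma 3.** $\mathbf E_0(\Lambda_1-\Lambda_3)^2\le C\omega^2$.

*Proof.* Let $m_{\zeta\zeta},m_{\zeta\xi},m_{\xi\xi}$ denote $\mathbf E\exp(\eta'\Sigma\tilde\eta)$ for independent $\eta,\tilde\eta$ with the indicated laws. Applying $\cosh x\le e^{x^2/2}$ conditionally, we get

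$$m_{\zeta\zeta}\le m_{\zeta\xi}\le m_{\xi\xi}=\det(I-\Sigma^2)^{-1/2}\le\exp(u^2+2u^4\omega^2). \tag{9}$$

The last step uses $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$. By Jensen's inequality, $m_{\zeta\xi}=\mathbf E\exp(|\Sigma\zeta|^2/2)\ge e^{u^2}$. Therefore

$$\mathbf E_0(\Lambda_2-\Lambda_3)^2=m_{\zeta\zeta}-2m_{\zeta\xi}+m_{\xi\xi}\le m_{\xi\xi}-m_{\zeta\xi}\le C\omega^2 .$$

Let tildes denote an independent copy, and put $H=\zeta'\Sigma\tilde\zeta$. Inequality (9) for $6\Sigma$ gives $\mathbf Ee^{6|H|}\le C$. For $0\le x,y\le\sqrt2$ we have

$$|\partial_x\partial_ye^{xyH}|\le(|H|+2H^2)e^{2|H|}\le Ce^{3|H|}.$$

Hence, by the Cauchy–Schwarz inequality and independence of $\Delta$ and $\tilde\Delta$,

$$\mathbf E_0(\Lambda_1-\Lambda_2)^2=\mathbf E\big(e^{\tau\tilde\tau H}-e^{\tau H}-e^{\tilde\tau H}+e^H\big)\le C\,\mathbf E|\Delta\tilde\Delta|e^{3|H|}\le C\,\mathbf E\Delta^2\le C\omega^2. \qquad\square$$

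Every test $M$ of level $\alpha$ thus satisfies

$$\beta(M)\ge\mathbf E_0(1-M)\Lambda_1-8\omega^2\ge\mathbf E_0(1-M)\Lambda_3-C\omega .$$

Under the density $\Lambda_3$, the vector $X$ is centered normal with covariance $I+\Sigma$. Pass to an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$. The Neyman–Pearson test rejects for large values of

$$\frac1{2u}\sum\frac{\sigma_i}{1+\sigma_i}(X_i^2-1).$$

Under $H_0$ this statistic has mean $0$ and variance $1+O(\omega)$. Under $\Lambda_3$ it has mean $u+O(\omega)$ and variance $1$. In both cases the third absolute central moments of the summands add up to $O(\omega)$. By the Berry–Esseen inequality, the critical value is $x_\alpha+O(\omega)$ and the type II error is $\Phi(x_\alpha-u)+O(\omega)$. The lower bound follows.

**The upper bound.** For $G=qKq\ne0$, put

$$\omega_K=\frac{\|G\|_{op}}{\|G\|_{HS}},\qquad v_K=\frac{\min_{S\in V}(KS,S)}{\sqrt2\,\epsilon^2\|G\|_{HS}}.$$

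**Lemma 4.** *If $0\le v\le\min(v_K,u_0)$, then $\beta(M_K)\le\Phi(x_\alpha-v)+C\omega_K$. If $v_K\le u_0$, then $\beta(M_K)\ge\Phi(x_\alpha-v_K)-C\omega_K$. In all cases $\beta(M_K)\le C(\alpha)/v_K$.*

*Proof.* Normalize $K$ so that $\|G\|_{HS}=1$. The covariance matrix of the vector $(Y(f_i)/\epsilon)$ has the same nonzero eigenvalues $\lambda_i$ as $G$. After a rotation, the centered and scaled statistic is

$$T=2^{-1/2}\sum\big((m_i+\sqrt{\lambda_i}\,\xi_i)^2-\lambda_i\big),\qquad |m|^2=(KS,S)/\epsilon^2 .$$

It is stochastically increasing in each $|m_i|$. For upper bounds we may therefore shrink $m$ until $|m|^2=\sqrt2v$. Then

$$\mathbf ET=v,\qquad 1\le\operatorname{Var}T\le1+2\sqrt2\,\omega_Kv,$$

and the third absolute central moments add up to at most $C(\omega_K+(\omega_Kv)^{3/2})$. For $v\le u_0$, the Berry–Esseen inequality gives

$$\sup_x|\mathbf P(T\le x)-\Phi(x-v)|\le C\omega_K.$$

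We may assume that $\omega_K$ is small. The case $v=0$ then shows that the critical value is $x_\alpha+O(\omega_K)$, which proves the first claim. For the second, take a minimizing $S\in V$. For the third, Chebyshev's inequality bounds the critical value by $\alpha^{-1/2}$, and then bounds the error by $(1+2\sqrt2v_K)/(v_K-\alpha^{-1/2})^2$ when $v_K\ge2\alpha^{-1/2}$. □

Let $N<\infty$. By Lemma 1(a), there is $K\in\mathcal K$ with $\operatorname{tr}K\Gamma\ge(1-\omega^2/2)N$ on $\mathcal G$. Since $\operatorname{tr}G\Sigma_*=\operatorname{tr}K\Gamma_*>0$, we may take $\|G\|_{HS}=1$. Then

$$\|G-\Sigma_*/N\|_{HS}^2=2-2\operatorname{tr}(G\Sigma_*)/N\le\omega^2,$$

so $\omega_K\le2\omega$. Since $S\otimes S\in\mathcal G$ for $S\in V$, we also have $v_K\ge(1-\omega^2/2)u$. Lemma 4 completes the proof of (3).

Finally, let $N\le\infty$ and $0<N'<N$. Lemma 1(a) gives $K\in\mathcal K$ with $(KS,S)\ge N'$ on $V$. If $qKq=0$, then $M_K$ makes no errors. Otherwise $\beta(M_K)\le C(\alpha)\sqrt2\epsilon^2/N'$ by Lemma 4. Let $N'\uparrow N$. □

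## 4. Proof of Theorem 2

Equip the closed span of the $\phi_j$ with the equivalent inner product $(g/q,f/q)$. Problem (4) defines a self-adjoint operator with compact resolvent in this space. For every $t>0$, the operator $K$ of the theorem satisfies

$$t\|S\|^2-\mathcal E(S)=\sum h_i(S,g_i/q^2)^2\le(KS,S)$$

whenever $\mathcal E(S)<\infty$, and $\|qKq\|_{HS}^2=F(t)$. By (8), $N\ge(t\rho^2-P)/\sqrt{F(t)}$ for $t\ge P/\rho^2$.

The min–max principle gives

$$q_-^2(t-a_i)_+\le(h_i)_+\le q_+^2(t-a_i)_+,\qquad\text{so}\qquad \sqrt{F(t)}\ge\tfrac12q_-^2\,t\,Z(t/2)^{1/2}. \tag{10}$$

In particular, $F(t)>0$ for $t>a_1$. The ratio in (5) vanishes at $t=P/\rho^2$ and tends to zero as $t\to\infty$.

The operator depends on $t$ through a bounded linear perturbation. Its eigenvalues and eigenfunctions can therefore be labelled analytically in $t$ [7, Theorem VII.3.9], and (4) gives $h_i'=\|g_i\|^2$. Thus $F$ is continuously differentiable, with $F'=2\sum(h_i)_+\|g_i\|^2$. The ratio attains its maximum at an interior point, where $\rho^2F=(t\rho^2-P)F'/2$.

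At this point put $c=(t\rho^2-P)/F$ and $\Gamma=c\sum(h_i)_+g_i\otimes g_i$. Then $\operatorname{tr}\Gamma=cF'/2=\rho^2$. Also $t\operatorname{tr}\Gamma-\mathcal E(\Gamma)=cF$, so $\mathcal E(\Gamma)=P$. Since $N(\Gamma)=c\sqrt F$ equals the lower bound, $\Gamma=\Gamma_*$.

Consequently $\omega=\omega_K=h_1/\sqrt F$ and $v_K\ge u$. Now (10) gives the bound on $\omega$, and Theorem 1 and Lemma 4 finish the proof. □

**The example of Remark 1.** Let $\sigma(x)=\operatorname{sign}(1/2-x)$ and $q^2=1+b\sigma$, where $0<b<1$. Let $\chi_i$, $i\ge1$, be the real orthonormal trigonometric system of period $1/2$. Form $\{\phi_j\}$ by placing $\sigma\chi_i$ at position $(i+1)^2$ and the $\chi_i$, in order, at the other positions. With $a_j=j^2$, conditions (A1)–(A5) hold. Let $F_1$ and $u_1$ refer to the same ellipsoid with $q=1$.

On the plane spanned by $\chi_i$ and $\sigma\chi_i$, multiplication by $q^2$ has the matrix $\begin{pmatrix}1&b\\b&1\end{pmatrix}$. Write the left side of (4) on this plane as $\operatorname{diag}(x,-y)$. The eigenvalues solve

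$$h(h-x+y)=(1-b^2)xy.$$

Let $t=n^2\to\infty$. If $i>n^{3/4}$, then $y\ge n^3-n^2$, and a positive root exists exactly when $x>0$. This root is at most $2t$ by (10), so it equals $(1-b^2)x(1+O(1/n))$. The other planes contribute $O(n^{3/4}t^2)$ to $F$ and $F_1$, whereas $F_1\asymp nt^2$. Hence $F\sim(1-b^2)^2F_1$, and (5) gives $u\sim u_1/(1-b^2)$ as $\rho\to0$.

Now let $K=\sum(1-a_j/t)_+\phi_j\otimes\phi_j$ with any $t\to\infty$. The matrix $K^{1/2}q^2K^{1/2}$ has the same diagonal as $K$. So $\|qKq\|_{HS}\ge\|K\|_{HS}$ and $\omega_K\to0$. For $q=1$ the extremal operator has the form $\sum z_j\phi_j\otimes\phi_j$, and the signal $\sum\sqrt{z_j}\phi_j\in V$ shows that $v_K\le u_1$. If $u_1\asymp1$, then Lemma 4 gives $\beta(M_K)\ge\Phi(x_\alpha-u_1)-o(1)$. Thus the test of [3] is not asymptotically minimax.

## 5. Proofs of Theorems 3 and 4

For large $t=(2\pi n)^{2r}$, put $\kappa_m=(1-a(m)/t)_+$ and $k=\sum\kappa_me_m$. Let $K$ be convolution with $k$. Riemann sums give

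$$s_1:=\sum\kappa_m\sim\frac{4rn}{2r+1},\qquad s_2:=\sum\kappa_m^2\sim\frac{4r\,s_1}{4r+1},\qquad \sum a(m)\kappa_m=t(s_1-s_2)\sim\frac{ts_1}{4r+1}.$$

Put $t_0=(4r+1)P/\rho^2$ and $N_0=\sqrt2\epsilon^2U_\epsilon$. At $t=t_0$,

$$(\rho^2-P/t)^2/s_2\sim\rho^4s_2/s_1^2\sim N_0^2 . \tag{11}$$

For any $p\in L_4$, the inequality $2p^2(y)p^2(z)\le p^4(y)+p^4(z)$ gives

$$\|pKp\|_{HS}^2=\iint p^2(y)p^2(z)k^2(y-z)\,dy\,dz\le s_2\int p^4 . \tag{12}$$

To bound $N$ from above, we use the coherent state construction of semiclassical analysis (see [10, Chap. 12]). Fix a smooth even $\psi$ supported in $[-1,1]$ with $\int\psi^2=1$. For small $\ell$, put $\psi_x(y)=\ell^{-1/2}\psi((y-x)/\ell)$ on the circle. Then $\mathcal E(\psi_x)\le C\ell^{-2r}$. Given $g\in\mathcal D$ and a bounded $f\ge0$, define

$$\Gamma_0(y,z)=g(y)g(z)k(y-z)\int f(x)\psi_x(y)\psi_x(z)\,dx,\qquad \bar f=f*\psi_0^2 .$$

This real operator is nonnegative, being a mixture, with weights $f(x)\kappa_m$, of the rank one operators generated by $g\psi_xe_m$. For $\delta>0$ we have $a(m+l)\le(1+\delta)a(m)+C_\delta a(l)$. Therefore

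$$\operatorname{tr}\Gamma_0=s_1\int g^2\bar f,\qquad \mathcal E(\Gamma_0)\le(1+\delta)t(s_1-s_2)\int g^2\bar f+C_\delta s_1\int f(x)\mathcal E(g\psi_x)\,dx . \tag{13}$$

The integral in the definition of $\Gamma_0$ vanishes for $|y-z|>2\ell$, and its square is at most $\bar f(y)\bar f(z)$. Hence

$$N(\Gamma_0)^2\le s_2\int p\,\mathcal Tp,\qquad p=\bar fg^2/q^2, \tag{14}$$

where $\mathcal T$ is convolution with $s_2^{-1}k^21_{[-2\ell,2\ell]}$. This kernel is even and nonnegative, has integral at most one, and is bounded by $s_1^2/s_2\le Cn$.

**Proof of Theorem 3.** With the squared norm $\mathcal E(S)+\int S^2/q^2$, the space $\mathcal D$ is a separable Hilbert space. If $S_i$ is an orthonormal basis, then $\Omega=\bigcup\{S_i\ne0\}$. For independent standard normal $\xi_i$, Fubini's theorem shows that, almost surely, $\sum2^{-i}\xi_iS_i$ is nonzero almost everywhere on $\Omega$. Fix such a function $g\in\mathcal D$.

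Since $q>0$ almost everywhere on $\Omega$, the equality $J=0$ implies $\mathcal D=\{0\}$. Then $N=\infty$ by Lemma 1(b), which proves (ii).

**Lemma 5.** *If $0<J<\infty$, then $N^2\le(1+o(1))N_0^2/J$.*

*Proof.* Fix $\delta>0$ and a large $R$. Put

$$E=\{R^{-1}\le q\le R,\ R^{-1}\le|g|\le R\},\qquad J_E=\int_Eq^4>0,\qquad f_0=1_Eq^4/g^2 .$$

Take $t=t_0/(1+2\delta)$ and $\ell=B/n$, where the constant $B$ is chosen below. Call $x$ *good* if

$$\int_{x-3\ell}^{x+3\ell}g^2/q^2\le7R^4\ell .$$

Let $f=f_0$ at good points and $f=0$ elsewhere.

We have $g^2/q^2\le R^4$ on $E$. By Lebesgue's differentiation theorem, almost every point of $E$ is good for all small $\ell$. Hence $f$ and $\bar f$ converge to $f_0$ in $L_1$, and they are uniformly bounded. By dominated convergence,

$$\int g^2\bar f\to J_E,\qquad p\to p_0:=q^21_E\quad\text{in }L_1 .$$

If $p(y)>0$, there is a good point within distance $\ell$ of $y$. Then $\mathcal Tp(y)\le Cn\cdot7R^4\ell\sup f_0=O(1)$. Now write

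$$\int p\,\mathcal Tp=\int(p-p_0)\mathcal Tp+\int(p-p_0)\mathcal Tp_0+\int p_0\,\mathcal Tp_0 .$$

The first integrand is nonpositive where $p=0$, and is at most $O(1)|p-p_0|$ elsewhere. The second integral tends to zero because $\mathcal Tp_0\le R^2$. The third is at most $\int p_0^2=J_E$. So (14) gives $N(\Gamma_0)^2\le s_2(J_E+o(1))$.

By Parseval's identity in $x$,

$$\int_0^1\mathcal E(g\psi_x)\,dx=\sum_{l,l'}a(l+l')|\hat g(l)|^2|\hat\psi_0(l')|^2\le C\big(\mathcal E(g)+\|g\|^2\ell^{-2r}\big).$$

Thus (13) gives

$$\limsup\frac{\mathcal E(\Gamma_0)}{t\operatorname{tr}\Gamma_0}\le\frac{1+\delta}{4r+1}+C'B^{-2r},$$

where $C'$ does not depend on $B$. Choose $B$ so that the right side is less than $(1+2\delta)/(4r+1)$. Then $\rho^2\Gamma_0/\operatorname{tr}\Gamma_0\in\mathcal G$ for small $\rho$. By (11),

$$N^2\le(1+o(1))\frac{\rho^4s_2}{s_1^2J_E}=(1+o(1))(1+2\delta)^{1/(2r)}\frac{N_0^2}{J_E}.$$

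Let $\delta\to0$ and $R\to\infty$. □

To prove (i), take $t=t_0$, $q_\Omega=q1_\Omega$, and $G=q_\Omega Kq_\Omega$. By Lemma 1(b), the kernel of $\Gamma_*$ vanishes outside $\Omega^2$. Since $\kappa_m\ge1-a(m)/t$, inequality (12) yields

$$\rho^2-P/t\le\operatorname{tr}K\Gamma_*=\operatorname{tr}G\Sigma_*\le\|G\|_{HS}N\le\sqrt{Js_2}\,N . \tag{15}$$

By Lemma 5 and (11), the two ends of (15) are asymptotically equal. Therefore

$$u\sim U_\epsilon J^{-1/2},\qquad \|G\|_{HS}^2\sim Js_2,\qquad \big\|\Sigma_*/N-G/\|G\|_{HS}\big\|_{HS}\to0. \tag{16}$$

Splitting $q_\Omega$ at a level $R$ and using (12) again, we get

$$\|G\|_{op}^{1/2}=\|q_\Omega K^{1/2}\|_{op}\le R+\Big(s_2\int_{\Omega\cap\{q>R\}}q^4\Big)^{1/4}.$$

Since $R$ is arbitrary, $\|G\|_{op}=o(\sqrt{s_2})$. By (16), $\omega\to0$, and Theorem 1 gives (7).

If $J=\int_0^1q^4$, then $G=qKq$. So $\omega_K\to0$ and $v_K\ge(1+o(1))u$, and $M_K$ is asymptotically minimax by Lemma 4.

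For (iii), consider $q_R=\min(q,R)$. It has the same $\mathcal D$ and $\Omega$ as $q$, and $J_R=\int_\Omega q_R^4$ is finite and tends to infinity with $R$. The observations with weight $q$ can be generated from those with weight $q_R$ by adding independent noise. Hence (i) gives $\beta_\epsilon\ge\Phi(x_\alpha-U_\epsilon J_R^{-1/2})+o(1)$. Let $R\to\infty$. The reverse bound $\beta_\epsilon\le1-\alpha$ is given by the trivial test. □

**Proof of Theorem 4.** Take $t=t_0$, so that $n\asymp\rho^{-1/r}$. Let $\chi$ be the indicator of $(\eta/n,1)$, with $\eta$ small. For $\Gamma\in\mathcal G$,

$$\|K^{1/2}\Gamma^{1/2}\|_{HS}^2\ge\frac{4r}{4r+1}\operatorname{tr}\Gamma,\qquad \|K^{1/2}(1-\chi)\Gamma^{1/2}\|_{HS}^2\le\frac{s_1\eta}{n}\operatorname{tr}\Gamma .$$

Put $G=q\chi K\chi q$. The triangle inequality and (12) give

$$(1-C\sqrt\eta)(\rho^2-P/t)\le\operatorname{tr}G\Sigma_*\le\|G\|_{HS}N\le\Big(s_2\int_{\eta/n}^1x^{-4\gamma}dx\Big)^{1/2}N. \tag{17}$$

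Let $\gamma>1/4$. With $\eta$ fixed, (17) gives $u\ge c\rho^{2+2\gamma/r}\epsilon^{-2}$, and Theorem 1 yields the first assertion for this case. For the second, take $\ell=C\rho^{1/r}$ with $C$ large. The bump $S=\rho\psi_\ell$ is supported in $[0,2\ell]$ and lies in $V$. By the Neyman–Pearson lemma,

$$\beta_\epsilon\ge\Phi(x_\alpha-\|S/q\|/\epsilon)\ge\Phi(x_\alpha-C\rho^{1+\gamma/r}/\epsilon).$$

Let $\gamma=1/4$. In (13) and (14), take $t=t_0/(1+2\delta)$ and

$$g=1,\qquad \ell=\sqrt{\log n}/n,\qquad f(x)=x^{-1}1\{n^{-1}\log n<x<1/2\}.$$

Then $\int\bar f\sim\log n$. We also have $p(y)\le(1+o(1))y^{-1/2}$ uniformly, and $p=0$ on $(0,1/n)$. So $\int p\,\mathcal Tp\le\int p^2\le(1+o(1))\log n$. Since $\mathcal E(\psi_x)=o(t)$, the operator $\rho^2\Gamma_0/\operatorname{tr}\Gamma_0$ lies in $\mathcal G$ for small $\rho$. Letting $\delta\to0$, we obtain $N^2\le(1+o(1))N_0^2/\log n$.

Return to $t=t_0$ and take $\eta=1/\log n$. The two ends of (17) are now asymptotically equal, so (16) holds with $\log n\sim r^{-1}\log(1/\rho)$ in place of $J$. Splitting $q$ at $x=1/n$ gives

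$$\|G\|_{op}^{1/2}\le n^{1/4}+\Big(s_1\int_0^{1/n}x^{-1/2}dx\Big)^{1/2}=O(n^{1/4}).$$

Since $\|G\|_{HS}\asymp\sqrt{n\log n}$, we have $\omega\to0$, and Theorem 1 applies. □
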